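# Normalization Reverses the Asymptotic Justification of Bandlimited Interpolation of Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandlimited interpolation of graph signals has been justified as a form of low density separation. For the combinatorial Laplacian of a Gaussian similarity graph, a bandwidth estimate of a class indicator tends to the supremum of the data density on the class boundary. The algorithms behind this result, however, use the normalized Laplacian. We prove that on the same graph, normalization reverses the conclusion. Bandwidth is then governed by the reciprocal of the *infimum* of the density on the boundary. The fraction of labels needed to recover the indicator to any uniform tolerance below 1/2 is the mass of the region where the density *exceeds* that infimum, with matching upper and lower bounds. Two well separated clusters therefore require almost every label. Sufficiently heavy self-loops, which change no cut, restore low density separation.

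**Index terms:** graph signal processing, semi-supervised learning, normalized Laplacian, label complexity, lower bounds

## 1. Introduction

Bandlimited interpolation of graph signals (BIG) predicts missing labels by fitting the known ones with low frequency eigenvectors of a graph Laplacian. Anis, El Gamal, Avestimehr and Ortega [1] gave the method a statistical interpretation. For data with density $p$ and a class $S$, they showed that a bandwidth estimate of the class indicator converges to $\sup_{\partial S}p$. They concluded that BIG favors boundaries in sparse regions, and that boundaries in dense regions cost more labels. Their later paper [2] conjectures that the required fraction of labels is the mass of $\{p\le\sup_{\partial S}p\}$.

Both papers analyze the combinatorial Laplacian. The interpolation and labeling algorithms to which [1] refers are formulated with the normalized Laplacian of a graph without self-loops [3, 4]. One would expect the difference to be harmless. Graph sampling theory applies to either operator [5], normalization only changes the power of $p$ in the limit of a cut [6, 7], and the normalized operator has the better consistency theory in clustering [8].

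We show that the justification cannot be extended to the normalized Laplacian, because the opposite statement holds there. The limiting fraction of labels is the mass of
$$\{p\ge\inf\nolimits_{\partial S}p\},$$
and labelings of minimum bandwidth avoid the valleys of the density. The cause is the zero diagonal of the weight matrix. If each node receives a self-loop of weight $\theta$, in units of the peak of the kernel, then BIG prefers dense boundaries for every $\theta<1$ and sparse boundaries for every $\theta>1$. All these graphs have the same cuts, so cut values do not determine which boundaries BIG prefers.

The effect takes place inside a cluster of eigenvalues that collapses to the point 1. The existence of such a cluster is known [8, 9]. To our knowledge, the order of the eigenvectors within it and its consequences for learning have not been determined before.

## 2. Graph-based learning

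**Data model:** The points $X_1,\dots,X_n$ are independent with a bounded density $p$ on $\mathbb R^d$. The class $S$ is an open set with nonempty $C^2$ boundary, lying locally on one side of it. We assume that $p$ is positive on $\partial S$ and uniformly continuous within some fixed distance of $\partial S$. The Lipschitz densities of [1] qualify whenever they are positive on $\partial S$.

**Learning task:** The indicator $\mathbf 1_S\in\{0,1\}^n$ is to be recovered from its values on a set $L$ of nodes.

**Graph model:** Let $g(x)=e^{-|x|^2/2\sigma^2}$ and $G_{ij}=g(X_i-X_j)$. The matrix $G$ is positive semidefinite with unit diagonal. Fix $\theta\ge0$ with $\theta\ne1$, and put
$$\kappa=1-\theta,\qquad W=G-\kappa I,\qquad D_i=\sum_jW_{ij},\qquad N=n(2\pi\sigma^2)^{d/2}.$$
Up to a common factor in the weights, $\theta=0$ is the graph of [1]. A node at $x$ has degree about $Np(x)$.

We study the normalized Laplacian $\mathcal L=I-D^{-1}W$, where $D=\operatorname{diag}(D_i)$. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_n\le2$. Its eigenvectors are taken orthonormal for $\langle f,f'\rangle_D=f^TDf'$. The symmetric form $D^{1/2}\mathcal LD^{-1/2}$ used in [3, 4] has the same eigenvalues.

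### 2.1. Bandwidth for the combinatorial Laplacian

We quote the following result for comparison only.

**Theorem 1** ([1, 2]). *Let $p$ and $\partial S$ satisfy the smoothness assumptions of [1], and let $\mathbf L=(D-W)/N$. Take $m=(\log n)^b$ and $\sigma=n^{-a/(md+1)}$, with $0<a<1$ and $1/2<b<1$. Then, in probability,*
$$\left(\mathbf 1_S^T\mathbf L^m\mathbf 1_S\big/\mathbf 1_S^T\mathbf 1_S\right)^{1/m}\longrightarrow\sup\nolimits_{\partial S}p .$$

The matrix $\mathbf L$ does not depend on $\theta$.

### 2.2. Bandlimited interpolation with the normalized Laplacian

The bandwidth $\omega(f)$ is the largest eigenvalue of $\mathcal L$ present in $f$. The cut-off frequency of $L$ is
$$\omega_L=\inf\{\omega(\phi):\phi\ne0,\ \phi(L)=0\}.$$
BIG returns the least-squares fit $f_{\rm LS}$ to the labels from the span of the eigenvectors with eigenvalue below $\omega_L$ [1, 4].

We allow an error in the recovery, which makes the lower bounds stronger. Errors are measured by
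$$\|f\|_*=\max_i\ \min(1,\sqrt{D_i})\,|f_i|.$$
This is the maximum norm, except that outliers of degree below 1 are discounted. For large $n$,
$$\|f\|_*\le\|f\|_D\le2n\|f\|_*.\tag{1}$$
Fix $0<\varepsilon<1/2$. The *approximate bandwidth* and the *label complexity* are
$$\omega^\varepsilon(y)=\min\{\omega(f):\|f-y\|_*\le\varepsilon\},\qquad \Lambda_\varepsilon(S)=\min\{|L|:\|f_{\rm LS}-\mathbf 1_S\|_*\le\varepsilon\}.$$
The constant signal $1/2$ already achieves tolerance $1/2$. A lower bound on $\Lambda_\varepsilon$ applies in particular to the exact recovery considered in [1].

### 2.3. Twin nodes

Suppose that $X_i=X_j$. Then $e_i-e_j$ is an eigenvector of $D-W$ with eigenvalue $D_i+\kappa$. Such eigenvectors are familiar in geometric graphs [10]. For $\mathcal L$, the same vector has eigenvalue $1+\kappa/D_i$, which decreases with the degree when $\theta<1$.

This suggests writing an eigenvalue as $\lambda=1+\nu/N$. The eigenvector equation becomes
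$$(G+V_\nu)u=0,\qquad V_\nu=\nu D/N-\kappa I.\tag{2}$$
Our graphs have no twins, and $G$ has norm of order $N$, so it cannot be treated as a perturbation in (2). We will show that the sign of $V_\nu$ nevertheless decides where an eigenvector can resolve a jump.

## 3. Main result

Let $E_\mu$ be the span of the eigenvectors with $\lambda\le1+\mu/N$, and let $P_\mu$ be the $D$-orthogonal projection onto it. Define
$$h_S=\sup_{s\in\partial S}\frac{\kappa}{p(s)}=\begin{cases}(1-\theta)/\inf_{\partial S}p,&\theta<1,\\ -(\theta-1)/\sup_{\partial S}p,&\theta>1,\end{cases}$$
where the value $+\infty$ is allowed. We let $n\to\infty$ under two conditions:

1. Growing degrees: $N/(\log n)^{2d+1}\to\infty$.
2. Shrinking kernel: $\sigma(\log n)^{3/2}\to0$.

These cover the choice of $\sigma$ in Theorem 1 and every $\sigma=n^{-a}$ with $0<a<1/d$. Put $\Gamma=1/(\sigma\sqrt{\log n})$. By condition 2, $e^{-c\Gamma}$ decays faster than every power of $n$. Constants $c,C>0$ do not depend on $n$, and "w.h.p." means with probability tending to one.

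**Theorem 2 (bandwidth).** *Fix $\mu\in\mathbb R$.*

*(a) If $\mu>h_S$, then w.h.p. $\|\mathbf 1_S-P_\mu\mathbf 1_S\|_D\le e^{-c\Gamma}$.*

*(b) If $\mu<h_S$, then w.h.p. every $f\in E_\mu$ satisfies*
$$\|f-\mathbf 1_S\|_*>\varepsilon\qquad\text{and}\qquad\|f-\mathbf 1_S\|_D^2\ge\frac{c\,nN\sigma}{(\log n)^{2d}}.$$

*Consequently $N(\omega^\varepsilon(\mathbf 1_S)-1)\to h_S$ in probability. On the graph of [1], the limit is $1/\inf_{\partial S}p$.*

**Theorem 3 (label complexity).** *Let $X\sim p$. For every $\delta>0$, w.h.p.*
$$\Pr\{\kappa/p(X)<h_S\}-\delta\ \le\ \Lambda_\varepsilon(S)/n\ \le\ \Pr\{\kappa/p(X)\le h_S\}+\delta.$$
*In particular, if the level set $\{\kappa/p=h_S\}$ has no mass, then in probability*
$$\frac{\Lambda_\varepsilon(S)}n\longrightarrow\begin{cases}\Pr\{p(X)\ge\inf_{\partial S}p\},&\theta<1,\\ \Pr\{p(X)\le\sup_{\partial S}p\},&\theta>1.\end{cases}$$
*The lower bound also holds, with errors in the maximum norm, when BIG is run on $\mathbf 1_S$ with the symmetric normalized Laplacian.*

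The bandwidth estimate of [1] shows the same reversal. Its normalized version is
$$\omega_m(y)=\big(\langle y,\mathcal L^my\rangle_D/\langle y,y\rangle_D\big)^{1/m}.$$

**Corollary 1.** *If $m/(N\log n)\to\infty$ and $m/\Gamma\to0$, then $N(\omega_m(\mathbf 1_S)-1)\to h_S$ in probability. The second condition can be weakened to $m/(N\Gamma)\to0$ if $\theta>1$, or if $p$ is supported on a convex body and bounded below there.*

The weakened range of orders is always nonempty. The general range is nonempty for $\sigma=n^{-a}$ with $1/(d+1)<a<1/d$. The next statement concerns all labelings at once.

**Corollary 2.** *Let $K$ be compact and connected, with $p$ continuous and positive near $K$. Suppose that $\min_K\kappa/p>h_S$, which for $\theta<1$ means $\max_Kp<\inf_{\partial S}p$. Then w.h.p. every $y\in\{0,1\}^n$ with $\omega^\varepsilon(y)\le\omega^\varepsilon(\mathbf 1_S)$ is constant on the nodes in $K$.*

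Thus, on the graph of [1], normalization reverses both conclusions of that paper:

1. A labeling of minimum approximate bandwidth does not cut a sparse region if the labels can be separated through a denser one.
2. A boundary that passes through a region of lower density needs more labels.

### 3.1. Proofs

We first count eigenvalues. We then show that signals in $E_\mu$ cannot jump where $\kappa/p>\mu$, and that the remaining eigenvectors are negligible where $\kappa/p<\mu$.

Call a compact set *regular* if $p$ is continuous and positive near it. Let $p_\sigma$ be the convolution of $p$ with the Gaussian density of covariance $\sigma^2I$. Then $p_\sigma\to p$ in $L^1$, uniformly near each regular set, and uniformly within a small fixed distance of $\partial S$.

**Lemma 1 (concentration).**

*(i) $\max_i|D_i/N-p_\sigma(X_i)|\to0$ in probability, and w.h.p. $\max_i\sum_j\sqrt{G_{ij}}\le CN$.*

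*(ii) Fix a regular set $K$ and $t>0$. W.h.p. every ball of radius $t\sigma/(\log n)^2$ lying within distance $\sigma$ of $K$ contains at least $cN/(\log n)^{2d}$ nodes, each of degree at least $cN$.*

*Proof.* Given $X_i$, the off-diagonal terms of each sum in (i) are independent, lie in $[0,1]$, and have total mean $O(N)$. For the degree, this mean is $(1-1/n)Np_\sigma(X_i)$. By Bernstein's inequality, a deviation of $\delta N$ has probability at most $2e^{-c\delta^2N}$ for $\delta\le1$. A union bound proves (i).

For (ii), use a grid of cubes of diameter $t\sigma/(\log n)^2$. Each ball contains a cube, and $O(n)$ cubes are relevant. Each of these has expected count at least $cN/(\log n)^{2d}$, which is much larger than $\log n$. Chernoff's inequality and a union bound give the counts, and (i) gives the degrees. ∎

**Lemma 2 (eigenvalue count).** *For fixed $\mu$ and $\delta>0$, w.h.p.*
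$$\Pr\{\kappa/p(X)<\mu\}-\delta\le\dim E_\mu/n\le\Pr\{\kappa/p(X)\le\mu\}+\delta.$$

*Proof.* By (2), the quadratic form $G+V_\mu$ is diagonal in the eigenbasis of $\mathcal L$, with entries $(\mu-\nu)/N$. By Sylvester's law of inertia, $\dim E_\mu$ is the number of nonnegative eigenvalues of $G+V_\mu$. Lemma 1(i) and $\int|p_\sigma-p|\,p\to0$ give
$$\frac1n\sum_i\big|(V_\mu)_{ii}-(\mu p(X_i)-\kappa)\big|\to0\quad\text{in probability}.\tag{3}$$
Since $G\succeq0$, we have $\dim E_\mu\ge\#\{i:(V_\mu)_{ii}\ge0\}$. The lower bound follows from (3) and the law of large numbers.

For the upper bound, fix $\eta>0$ and a ball of mass at least $1-\eta$. Let $J$ consist of the nodes in this ball with $(V_\mu)_{ii}<-\eta$. Partition space into cubes of diameter $\eta\sigma$. Let $Z$ be the space of vectors supported on $J$ that sum to zero over each cube. Then $\dim Z\ge|J|-O(\sigma^{-d})=|J|-o(n)$.

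Write $g(x-x')=\langle\Phi(x),\Phi(x')\rangle$ in a Hilbert space, and let $c_i$ be the center of the cube containing $X_i$. On $Z$, the form $G$ agrees with the Gram matrix $G'$ of the vectors $\Phi(X_i)-\Phi(c_i)$. Its diagonal entries are $2-2g(X_i-c_i)\le\eta^2$, so $G'$ has at most $\eta n$ eigenvalues above $\eta$.

Hence $G+V_\mu$ is negative definite on a space of dimension at least $|J|-\eta n-o(n)$. By (3), w.h.p. $|J|/n\ge\Pr\{\mu p(X)-\kappa<-2\eta\}-2\eta$. Taking $\eta$ small finishes the proof. ∎

The next lemma uses the standard extension of an eigenvector off the sample, as in [8], continued to complex arguments. Its last step follows the use of Markov's inequality in lower bounds for approximate degree [11]. We need Kellogg's form of that inequality [12]: on a Euclidean ball of radius $\rho$, a real polynomial $T$ of degree at most $k$ satisfies
$$\sup|\nabla T|\le(k^2/\rho)\sup|T|.\tag{4}$$

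**Lemma 3 (no jumps).** *Let $K$ be regular, $\mu<\min_K\kappa/p$, and $0<\eta\le1/4$. There is $t>0$ such that the following holds w.h.p., with $r=t\sigma/(\log n)^2$. For every $x_0\in K$ and every $f\in E_\mu$ with $\|f\|_D\le n^2$, either*

*(A) $|f_i|\ge2$ at all nodes of some ball of radius $r/2$ inside $B(x_0,\sigma)$, or*

*(B) there is a number $v$ with $|f_i-v|\le\eta$ at all nodes of $B(x_0,r)$.*

*Under the same hypotheses, the vector $D^{1/2}f$ also satisfies (A) or (B).*

*Proof.* Extend $g$ to $\mathbb C^d$ by $g(z)=\exp(-\sum_kz_k^2/2\sigma^2)$. For a unit eigenvector $u$ with parameter $\nu\le\mu$, set
$$q(z)=\frac{\sum_jg(z-X_j)-\kappa}{N},\qquad\hat u(z)=\frac{\sum_jg(z-X_j)u_j}{\kappa-\nu q(z)}.$$
Then $q(X_i)=D_i/N$. By (2), $\hat u(X_i)=u_i$ wherever the denominator is nonzero.

By Lemma 1, there is a node $X_o$ within $\sigma/(\log n)^2$ of $x_0$, with $D_o\ge1$. For complex $z$ with $|z-X_o|\le\sigma$, and with $w=|X_o-X_j|/\sigma$,
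$$|g(z-X_j)|+\sigma|\nabla g(z-X_j)|\le(2+w)e^{-w^2/2+w+1/2}\le C\sqrt{G_{oj}}.\tag{5}$$
Lemma 1(i) therefore gives $|\nabla q|\le C/\sigma$ there. For $a\le1/4$, it follows that $|q(z)-p(x_0)|\le Ca+o(1)$ on the complex ball $|z-x_0|\le2a\sigma$. Fix $a$ small, independently of $x_0$. On this ball,
$$\operatorname{Re}q\ge c,\qquad\operatorname{Re}(\kappa-\nu q)\ge\kappa-\mu\operatorname{Re}q\ge c.$$

Since $G_{oj}\le D_j$ for all $j$, (5) bounds the numerator of $\hat u$ by $C\sum_j\sqrt{D_j}|u_j|\le Cn$. Expanding $f$ in eigenvectors gives a holomorphic function on the complex ball that agrees with $f$ at its nodes and is bounded by $Cn^4$. For $D^{1/2}f$, multiply this function by $\sqrt{Nq(z)}$. In both cases the function is real at real points and bounded by $Cn^5$.

By Cauchy's estimate on complex lines through $x_0$, its homogeneous Taylor term of degree $j$ is at most $Cn^52^{-j}$ on the real ball $B=B(x_0,a\sigma)$. Hence its Taylor polynomial $T$ of degree $k=\lceil10\log n\rceil$ matches the signal to within $1/n$ at the nodes of $B$.

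Let $M=\max_B|T|$, and choose $t$ so that $k^2r/(a\sigma)\le\eta/6$. By (4), $T$ changes by at most $\eta M/6$ between points of $B$ at distance at most $r$. If $M\ge3$, then $|T|\ge2.8$ on the part of $B$ within distance $r$ of a maximizer. That part contains a ball of radius $r/2$, so (A) holds. If $M<3$, then (B) holds with $v=T(x_0)$. ∎

To prove decay, we need $G$ to remain almost positive after multiplication by a weight, with an error far below its norm. We use an explicit expansion in coherent states, a device familiar from the sharp Gårding inequality [13].

**Lemma 4 (weighted positivity).** *Let $\sigma=1$, $\ell\ge2$ and $\psi(x)=e^{-|x|^2/\ell^2}$. For any finite set of points $x_i\in\mathbb R^d$ and real numbers $v_i$,*
$$\sum_{i,j}\psi(x_i)g(x_i-x_j)v_iv_j\ge-(4\ell)^de^{-\pi\ell/8}\Big(\sum_i|v_i|\Big)^2.$$

*Proof.* Put $t=\ell^{-2}\le1/4$ and $A=1+t^2$. For $z,\xi\in\mathbb R^d$, let
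$$\phi_{z,\xi}(x)=\exp\big(-(1+t)|x|^2/2+(z+\mathrm i\xi)\cdot x\big).$$
Integrating first in $\xi$ and then in $z$ gives
$$\iint e^{-(|z|^2+|\xi|^2-2\mathrm it\,z\cdot\xi)/A}\,e^{z\cdot(x+x')+\mathrm i\xi\cdot(x-x')}\,d\xi\,dz=\pi^dA^{d/2}e^{x\cdot x'-t(|x|^2-|x'|^2)/2}.$$
After multiplication by $e^{-(1+t)(|x|^2+|x'|^2)/2}$, the right side is $\pi^dA^{d/2}\psi(x)g(x-x')$. Summing and taking real parts, the form in the lemma equals
$$\pi^{-d}A^{-d/2}\iint e^{-(|z|^2+|\xi|^2)/A}\cos\!\Big(\frac{2t\,z\cdot\xi}{A}\Big)\Big|\sum_iv_i\phi_{z,\xi}(x_i)\Big|^2d\xi\,dz.$$

We have $|\phi_{z,\xi}|^2\le e^{|z|^2/(1+t)}$, $1/A-1/(1+t)\ge t/2$ and $1/A\ge1/2$. So the integrand has modulus at most $e^{-H/2}(\sum|v_i|)^2$, where $H=t|z|^2+|\xi|^2$.

The cosine is negative only if $2t|z||\xi|\ge\pi/2$, and then $H\ge2\sqrt t\,|z||\xi|\ge\pi\ell/2$. On that region $e^{-H/2}\le e^{-\pi\ell/8}e^{-H/4}$. Finally, $\pi^{-d}\iint e^{-H/4}=(4\ell)^d$. ∎

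We combine this with an exponential weight, in the manner of Agmon [14]. For $i\ne j$ we have $G_{ij}\le\min(1,D_j)$, and therefore
$$G_{ij}|u_j|\le\sqrt{G_{ij}}\;\tilde u_j,\qquad\text{where }\tilde u_j=\min(1,\sqrt{D_j})|u_j|.\tag{6}$$

**Lemma 5 (decay).** *Let $n\ge n_0(d)$, and let the points $X_j$ be arbitrary. Suppose $(G+V)u=0$, where $V$ is diagonal and $\|u\|_*\le1$. Let $\rho\ge0$ be a 1-Lipschitz function such that $V_{jj}\ge1/n$ and $D_j\ge1$ whenever $\rho(X_j)>0$. Then $\tilde u_j\le n\,e^{-\Gamma\rho(X_j)/90}$ for all $j$.*

*Proof.* Measure all lengths, including $\rho$, in units of $\sigma$. Put
$$\ell=20\log n,\qquad R=\ell^{3/2},\qquad\gamma=1/(20\sqrt\ell).$$
Then $e^{\gamma R}=n$ and $\gamma\ge1/(90\sqrt{\log n})$. Assume $u\neq0$. Let node $o$ maximize $e^{\gamma\rho(X_j)}\tilde u_j$, and move it to the origin. If $\rho(0)\le R$, the maximum is at most $n$, which proves the lemma.

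Suppose instead that $\rho(0)>R$. Then $\rho>0$ on $J=\{j:|X_j|\le R\}$. Rescale $u$ so that $|u_o|=1$. By maximality, $\tilde u_j\le e^{\gamma|X_j|}$ for all $j$, and so $|u_j|\le n$ on $J$. Multiply the $i$th equation by $\psi(X_i)u_i$ and sum over $i\in J$:
$$\frac1n\le\sum_{i\in J}\psi(X_i)V_{ii}u_i^2=-\sum_{i,j\in J}\psi(X_i)G_{ij}u_iu_j-\sum_{i\in J,\,j\notin J}\psi(X_i)G_{ij}u_iu_j.$$

By Lemma 4, the first term on the right is at most $(4\ell)^dn^{4-5\pi/2}=o(1/n)$. In the second,
$$\psi(X_i)\sqrt{G_{ij}}=e^{-|X_i|^2/\ell^2-|X_i-X_j|^2/4}\le e^{-|X_j|^2/2\ell^2}.$$
The function $\gamma s-s^2/2\ell^2$ decreases for $s\ge R$. By (6), each summand therefore has modulus at most $n\,e^{\gamma R-R^2/2\ell^2}=n^{-8}$. There are at most $n^2$ summands, so the right side is $o(1/n)$. This is a contradiction. ∎

**Proof of Theorem 2(a).** We first check that $b=\inf_{\partial S}(\mu p-\kappa)$ is positive. On $\partial S$ we have $\mu p-\kappa\ge(\mu-h_S)p$. If $\kappa>0$, then $p\ge\kappa/h_S>0$ there. If $\kappa<0$, then $\mu p-\kappa\ge|\kappa|/2$ wherever $p$ is small. In both cases $b>0$.

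By uniform continuity and Lemma 1(i), there is a fixed $r_0>0$ such that w.h.p. $(V_\mu)_{ii}\ge b/2$ at all nodes within $r_0$ of $\partial S$. These nodes have $D_i\ge1$, because $D_i\ge N\kappa/\mu$ if $\kappa>0$ and $D_i\ge\theta$ if $\kappa<0$.

Let $u$ be a unit eigenvector with $\nu>\mu$, so that $V_\nu\succeq V_\mu$. Apply Lemma 5 with $\rho(x)=(r_0-\operatorname{dist}(x,\partial S))_+$. It gives $|u_i|\le ne^{-r_0\Gamma/180}$ within $r_0/2$ of $\partial S$. Now
$$\lambda\langle u,\mathbf 1_S\rangle_D=u^T(D-W)\mathbf 1_S=\sum_{X_i\in S,\ X_j\notin S}G_{ij}(u_i-u_j).$$
If $|X_i-X_j|\le r_0/2$, both endpoints lie within $r_0/2$ of $\partial S$, and the decay bound applies. Otherwise (6) bounds the summand by $2e^{-r_0^2/16\sigma^2}$.

For large $n$ we have $\lambda\ge1/2$, and hence $|\langle u,\mathbf 1_S\rangle_D|\le4n^3e^{-r_0\Gamma/180}$. Sum the squares over at most $n$ eigenvectors and use $\Gamma/\log n\to\infty$. ∎

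**Proof of Theorem 2(b).** If $\|f\|_D>n^2$, both claims follow from (1) and $\|\mathbf 1_S\|_D\le2n$. So assume $\|f\|_D\le n^2$.

Choose a small closed ball $K$, centered on $\partial S$, that is regular and has $\min_K\kappa/p>\mu$. There are at least $c\sigma^{1-d}$ points $s\in K\cap\partial S$ whose balls $B(s,\sigma)$ are disjoint. Apply Lemma 3 at each of them, with $\eta=(1/2-\varepsilon)/2$.

In case (A), the error is at least 1 on a ball of radius $r/2$. In case (B), the number $v$ is at distance at least $1/2$ from one of the two labels. Since $\partial S$ is $C^2$, each of $B(s,r)\cap S$ and $B(s,r)\setminus S$ contains a ball of radius $r/4$. On one of these balls the error is at least $1/2-\eta>\varepsilon$.

By Lemma 1(ii), each $B(s,\sigma)$ thus contains at least $cN/(\log n)^{2d}$ nodes of degree at least $cN$ at which the error exceeds $\varepsilon$. This proves the first claim. Summing over $s$ proves the second, because $\sigma^{1-d}N^2$ is a constant multiple of $nN\sigma$. ∎

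**Proof of Theorem 3.** For the lower bound, fix $\mu<h_S$. Restriction to $L$ is injective on the space in which BIG searches, so that space has dimension at most $|L|$. It is spanned by an initial segment of the eigenvectors. If $|L|\le\dim E_\mu$, it is therefore contained in $E_\mu$, and Theorem 2(b) shows that recovery fails. Apply Lemma 2 and let $\mu\uparrow h_S$.

For the symmetric Laplacian, the same dimension count shows that the output is $D^{1/2}f$ with $f\in E_\mu$. If it were within $\varepsilon$ of $\mathbf 1_S$ in the maximum norm, we would have $\|f\|_D\le2\sqrt n$. The last sentence of Lemma 3, used as in the preceding proof, then produces a node with error above $\varepsilon$, a contradiction.

The upper bound is trivial if $h_S=\infty$. Otherwise fix $\mu>h_S$ and put $k=\dim E_\mu$. Let $U$ be the $n\times k$ matrix with columns $D^{1/2}u$, where $u$ runs over the eigenvectors in $E_\mu$. We use the classical maximal-volume choice [15]: let $L$ be a set of $k$ rows that maximizes $|\det U_L|$. By Cramer's rule, the entries of $UU_L^{-1}$ have modulus at most 1, so its operator norm is at most $n$.

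No nonzero vector of $E_\mu$ vanishes on $L$. If $k<n$, some nonzero combination of the first $k+1$ eigenvectors does, so $\omega_L=\lambda_{k+1}$. Hence BIG searches exactly $E_\mu$ and interpolates the labels. Writing $e=\mathbf 1_S-P_\mu\mathbf 1_S$, we get
$$D^{1/2}(f_{\rm LS}-P_\mu\mathbf 1_S)=UU_L^{-1}(D^{1/2}e)(L).$$
By Theorem 2(a), $\|f_{\rm LS}-\mathbf 1_S\|_D\le(n+1)e^{-c\Gamma}\to0$. Apply Lemma 2 and let $\mu\downarrow h_S$. ∎

**Proof of Corollary 1.** Let $\mu<h_S$. Theorem 2(b) with $\varepsilon=1/4$ gives $\|\mathbf 1_S-P_\mu\mathbf 1_S\|_D\ge1/4$. Hence $\omega_m^m\ge(1+\mu/N)^m/(64n^2)$, and $N\log\omega_m\ge\mu-o(1)$.

Let $\mu>h_S$. W.h.p. $\|\mathbf 1_S\|_D\ge1$ by Lemma 1(ii), so Theorem 2(a) gives
$$\omega_m^m\le(1+\mu/N)^m+\lambda_n^me^{-2c\Gamma}.$$
The second term is at most the first if $m=o(\Gamma)$. This is also true if $m=o(N\Gamma)$ and $\lambda_n\le1+C/N$. In either case $N\log\omega_m\le\mu+o(1)$.

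It remains to bound $\lambda_n$ in the two special cases. Equation (2) and $G\succeq0$ give $\lambda_n\le1+\max(\kappa,0)/\min_iD_i$. This settles $\theta>1$. If $p$ is bounded below on a convex body supporting it, then so is $p_\sigma$, uniformly for small $\sigma$. Lemma 1(i) then gives $\min_iD_i\ge cN$. ∎

**Proof of Corollary 2.** Choose $\mu$ strictly between $h_S$ and $\min_K\kappa/p$. By Theorem 2(a), each such $y$ has $\|f-y\|_*\le\varepsilon$ for some $f\in E_\mu$. By (1), $\|f\|_D\le3n$.

Apply Lemma 3 at $x_0\in K$, with $\eta=(1/2-\varepsilon)/2$. Lemma 1(ii) rules out case (A). In case (B), labels in $B(x_0,r)$ differ by at most $2\varepsilon+2\eta<1$, so they agree. Every ball $B(x_0,r/2)$ contains a node, so this common label is a locally constant function of $x_0\in K$. Since $K$ is connected, it is constant. ∎

## 4. Examples

**The mixture of [1].** The experiments of [1] use a planar mixture of three Gaussians, cut by vertical lines. The density has infimum zero on every such line. For the normalized Laplacian without self-loops, Theorem 3 gives $\Lambda_\varepsilon(S)/n\to1$ for every position of the line, including the valleys between the clusters.

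**Two separated clusters.** Let $p$ be the equal mixture of $\mathcal N(-b,1)$ and $\mathcal N(b,1)$ on $\mathbb R$, and let $S=(-\infty,0)$. Put
$$\delta_b=\Pr\{p(X)\le p(0)\}\le\sqrt{p(0)}\int\!\sqrt p\le Ce^{-b^2/4}.$$
The limiting fraction of labels is $1-\delta_b$ for $\theta=0$, and $\delta_b$ for $\theta=2$. Yet the two graphs have identical cuts. On any regular set, the rows of their normalized Laplacians differ only by factors $1+O(1/N)$.

**Cutting at the mode.** Let $p$ be bounded, continuous and positive on $\mathbb R$, and let $\theta=0$. Give opposite labels to the nodes nearest to two points $x_-<x_+$. Suppose that $p$ has a unique maximizer $x^*$ on $[x_-,x_+]$, and that $x^*$ is interior. Apply Corollary 2 with $\partial S=\{x^*\}$. W.h.p., every consistent labeling of minimum approximate bandwidth changes value in $[x_-,x_+]$ only within an arbitrarily small distance of $x^*$. This holds however deep the valleys in the interval are.

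**A plateau in the squared error.** Let $\theta<1$, and let $\partial S$ be compact. Lemma 2 gives $\dim E_0=o(n)$. Also,
$$\|\mathbf 1_S-P_0\mathbf 1_S\|_D^2\le\mathbf 1_S^T(D-W)\mathbf 1_S.$$
The expectation of the right side is at most $CnN\int e^{-\operatorname{dist}(x,\partial S)^2/4\sigma^2}dx=O(nN\sigma)$. By Theorem 2(b), enlarging the band from these $o(n)$ eigenvectors to any fixed fraction below the threshold improves the squared error by a factor of order at most $(\log n)^{2d}$. Past the threshold, the error falls below every power of $n$.

## 5. Summary

We determined the approximate bandwidth and the label complexity of class indicators for the normalized Laplacian of a Gaussian similarity graph. Without self-loops, BIG prefers high density boundaries, so the justification in [1] does not extend to this operator. With self-loops heavier than the peak of the kernel, the label complexity takes the value that [2] conjectured for the combinatorial Laplacian.

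The threshold concerns recovery of the indicator at every node, up to a tolerance. The errors that we force lie in a thin layer around the boundary, and we make no claim about the number of labels needed for a small average misclassification rate. The critical weight $\theta=1$ and sparsified graphs are not covered.

## References

[1] A. Anis, A. El Gamal, S. Avestimehr, A. Ortega, "Asymptotic justification of bandlimited interpolation of graph signals for semi-supervised learning," *ICASSP*, 2015. arXiv:1502.04248.

[2] A. Anis, A. El Gamal, S. Avestimehr, A. Ortega, "A sampling theory perspective of graph-based semi-supervised learning," *IEEE Trans. Inf. Theory*, 2019. arXiv:1705.09518.

[3] S. K. Narang, A. Gadde, E. Sanou, A. Ortega, "Localized iterative methods for interpolation in graph structured data," *GlobalSIP*, 2013. arXiv:1310.2646.

[4] A. Gadde, A. Anis, A. Ortega, "Active semi-supervised learning using sampling theory for graph signals," *KDD*, 2014. arXiv:1405.4324.

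[5] A. Anis, A. Gadde, A. Ortega, "Efficient sampling set selection for bandlimited graph signals using graph spectral proxies," *IEEE Trans. Signal Process.*, 2016. arXiv:1510.00297.

[6] M. Maier, U. von Luxburg, M. Hein, "How the result of graph clustering methods depends on the construction of the graph," *ESAIM Probab. Stat.*, 2013.

[7] H. Narayanan, M. Belkin, P. Niyogi, "On the relation between low density separation, spectral clustering and graph cuts," *NIPS*, 2006.

[8] U. von Luxburg, M. Belkin, O. Bousquet, "Consistency of spectral clustering," *Ann. Statist.*, 2008.

[9] K. Adhikari, R. J. Adler, O. Bobrowski, R. Rosenthal, "On the spectrum of dense random geometric graphs," arXiv:2004.04967.

[10] A. Nyberg, T. Gross, K. E. Bassler, "Mesoscopic structures and the Laplacian spectra of random geometric graphs," arXiv:1412.1009.

[11] N. Nisan, M. Szegedy, "On the degree of Boolean functions as real polynomials," *Comput. Complexity*, 1994.

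[12] O. D. Kellogg, "On bounded polynomials in several variables," *Math. Z.*, 1928.

[13] G. B. Folland, *Harmonic Analysis in Phase Space*, Princeton University Press, 1989.

[14] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.

[15] S. A. Goreinov, E. E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemp. Math.*, 2001.
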